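# Sharp inertial safeguards for a self-adaptive viscosity algorithm for split null fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the safeguard in the inertial viscosity algorithm of Asghar and Abbas can be relaxed. In that algorithm the inertial coefficient is at most $\delta$, and the inertial step has length at most $k_n=o(\kappa_n)$, where the viscosity weights satisfy $\kappa_n\to0$ and $\sum\kappa_n=\infty$. For consistent problems in Hilbert spaces and nondegenerate relaxation parameters, we prove strong convergence under $k_n=o(\kappa_n^p)$, where $p=1/2$ if $\delta<1$, $p=1/\sqrt2$ if $\delta=1$, and $p=1$ if $\delta>1$. For every $\delta$, we construct a problem and admissible parameters with $k_n=O(\kappa_n^p)$ for which the conclusion fails. At $\delta=1$, the irrational exponent depends on both the self-adaptive step and nonmonotone weights. For a fixed averaged mapping, the sharp exponent is $2/3$. For nonincreasing weights and a continuous increasing gauge $\psi$, the bound $k_n\le\psi(\kappa_n)$ guarantees convergence exactly when $\int_0^1\psi(t)^2t^{-2}\,dt<\infty$.

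**Keywords:** split null fixed point; inertial viscosity algorithm; self-adaptive step size; sharp threshold

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K15

## 1. Introduction and preliminaries

The methods of Halpern [1] and Moudafi [2] obtain strong convergence by mixing each iterate with an anchor or a contraction, using a vanishing weight $\kappa_n$. When inertia is added, the inertial step is usually cut off so severely that it can be treated as an arbitrary error. In this study we ask how long that step may be.

Throughout, $\mathcal Z_1,\mathcal Z_2$ are real Hilbert spaces and $L:\mathcal Z_1\to\mathcal Z_2$ is bounded and linear. The operator $P_i$ is maximal monotone on $\mathcal Z_i$, with resolvent $J_i=(I+\chi_iP_i)^{-1}$, where $\chi_i>0$. The mapping $S:\mathcal Z_1\to\mathcal Z_1$ is nonexpansive. A self-mapping of a closed convex subset is covered by composing it with the projection onto that subset. The solution set of the split null fixed point problem is
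$$\Pi=\{g: Sg=g,\ 0\in P_1g,\ 0\in P_2Lg\}.$$
If $\Pi\ne\emptyset$ and $\phi$ is a contraction on $\mathcal Z_1$, we write $g'$ for the fixed point of $P_\Pi\circ\phi$. It satisfies
$$\langle\phi(g')-g',g-g'\rangle\le0\qquad(g\in\Pi).\tag{1.1}$$

A mapping is averaged if it equals $(1-\alpha)I+\alpha N$ with $N$ nonexpansive and $0<\alpha<1$.

**Lemma 1.1.** [3] *The following hold in a real Hilbert space.*

1. *An everywhere defined mapping $J$ is the resolvent of a maximal monotone operator if and only if $2J-I$ is nonexpansive. In that case $J$ and $I-J$ are firmly nonexpansive.*
2. *If $N$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Nx_n\to0$, then $Nx=x$.*
3. *Compositions of averaged mappings are averaged. If $T$ is averaged, there is $c>0$ such that $\|Tg-z\|^2\le\|g-z\|^2-c\|g-Tg\|^2$ whenever $Tz=z$.*
4. *(Kirszbraun–Valentine) A nonexpansive mapping defined on any subset extends to a nonexpansive mapping of the whole space.*

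Byrne et al. [4] introduced the split common null point problem, and Tang [5] gave a step size for it that does not require $\|L\|$. Asghar and Abbas [6] used this step size in the following method, where
$$h(g)=\tfrac12\|(I-J_2)Lg\|^2,\qquad G(g)=L^*(I-J_2)Lg,\qquad H(g)=(I-J_1)g.$$

**Algorithm 1: Algorithm 6 of [6]**

Take $g_0,g_1\in\mathcal Z_1$, $\delta>0$ and $k_n>0$. With $\Delta_n=g_n-g_{n-1}$ and $k_n/0=\infty$, set
$$\delta_n=\min\{\delta,\ k_n/\|\Delta_n\|\},\qquad a_n=g_n+\delta_n\Delta_n.\tag{1.2}$$
Let $\gamma_n=\varrho_nh(a_n)/(\|G(a_n)\|^2+\|H(a_n)\|^2)$, with $\gamma_n=0$ if the denominator vanishes. Compute
$$\begin{aligned}
b_n&=J_1(a_n-\gamma_nG(a_n)),& c_n&=\theta_na_n+(1-\theta_n)b_n,\\
d_n&=(1-\eta_n)c_n+\eta_nSc_n,& e_n&=S((1-\omega_n)d_n+\omega_nSd_n),\\
f_n&=S((1-\beta_n)Sd_n+\beta_nSe_n),& y_n&=Sf_n,
\end{aligned}$$
and
$$g_{n+1}=\kappa_n\phi(g_n)+(1-\kappa_n)y_n.\tag{1.3}$$

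The convergence theorem of [6] assumes $k_n=o(\kappa_n)$. This is the standard safeguard for inertial Halpern and viscosity methods; see, for example, [7,8]. For weak convergence, Alvarez and Attouch [9] and Maingé [10] exploited the direction of the inertial step and worked with the condition $\sum\delta_n\|\Delta_n\|^2<\infty$ when $\delta<1$. We borrow from them the identity (2.6) and the use of positive parts. Sharp thresholds for vanishing resolvent and relaxation parameters appear in [11]. We know of no earlier sharp result for the safeguard (1.2).

The following table lists the conditions obtained here.

| Setting | Sharp condition |
|---|---|
| $0<\delta<1$ | $k_n=o(\kappa_n^{1/2})$ |
| $\delta=1$ | $k_n=o(\kappa_n^{1/\sqrt2})$ |
| $\delta>1$ | $k_n=o(\kappa_n)$ |
| $\delta=1$, $\{\kappa_n\}$ nonincreasing | $k_n\le\psi(\kappa_n)$ with $\int_0^1\psi(t)^2t^{-2}dt<\infty$ |
| $\delta=1$, $y_n=Ta_n$ with $T$ averaged | $k_n=o(\kappa_n^{2/3})$ |

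Section 2 proves sufficiency under Assumption 2.1. Section 3 proves sharpness over the class of all problems and parameters allowed by that assumption.

## 2. Convergence analysis

**Assumption 2.1.** The set $\Pi$ is nonempty, $\phi$ is a $\mu$-contraction with $0\le\mu<1$, and:

- **(A1)** $\kappa_n\in(0,1)$, $\kappa_n\to0$ and $\sum\kappa_n=\infty$.
- **(A2)** $\theta_n,\eta_n,\omega_n,\beta_n\in(0,1)$ and $\varrho_n\in(0,4)$. The sequences $\varrho_n(4-\varrho_n)$, $1-\theta_n$ and $\eta_n(1-\eta_n)$ are bounded away from zero.

**Remark 2.1.** The last two lower bounds do not appear in [6], but some such restriction is needed. On $\mathbb R$, take $S=I$, $P_2=0$, $J_1=0$, $\phi\equiv1$ and $\theta_n=1-\kappa_n$. Then $g_{n+1}=\kappa_n+(1-\kappa_n)^2a_n$. If $k_n=o(\kappa_n)$, this sequence tends to $1/2$, although $\Pi=\{0\}$.

A *gauge* is a continuous, strictly increasing function $\psi$ on $[0,1]$ with $\psi(0)=0$.

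**Theorem 2.1.** *Under Assumption 2.1, Algorithm 1 converges strongly to $g'$ in each of the following cases:*

- *(i) $\delta<1$ and $k_n=o(\kappa_n^{1/2})$;*
- *(ii) $\delta=1$ and $k_n=o(\kappa_n^{1/\sqrt2})$;*
- *(iii) $\delta>1$ and $k_n=o(\kappa_n)$;*
- *(iv) $\delta=1$, $\{\kappa_n\}$ is nonincreasing, and $k_n\le\psi(\kappa_n)$ for a gauge with $\int_0^1\psi(t)^2t^{-2}dt<\infty$.*

**Theorem 2.2.** *Let $T:\mathcal Z_1\to\mathcal Z_1$ be averaged, with fixed point set $\Pi\neq\emptyset$. Let $\phi$ be a contraction, and assume (A1). If $\delta=1$ and $k_n=o(\kappa_n^{2/3})$, then the sequence given by (1.2) and (1.3) with $y_n=Ta_n$ converges strongly to $g'$.*

Case (iii) is the result stated in [6], with (A2) added. The proofs of both theorems rest on three lemmas. Put
$$u=\phi(g')-g',\qquad s_n=\|a_n-y_n\|,\qquad D_n=\|a_n-g'\|^2-\|y_n-g'\|^2.$$
The letter $C$ denotes constants independent of $n$.

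**Lemma 2.1.** *In the setting of either theorem, $s_n^2\le CD_n$. Moreover, for each $\sigma>0$ there is $C_\sigma$ such that*
$$2\langle u,a_n-g'\rangle\le\sigma(1+\|a_n-g'\|^2)+C_\sigma D_n.\tag{2.1}$$

*Proof.* Consider Algorithm 1 and omit the index $n$. Firm nonexpansiveness gives $\langle G(a),a-g'\rangle\ge2h(a)$, so $h(a)=0$ if $G(a)=0$. Let $\bar a=a-\gamma G(a)$ and $Q=h(a)^2/(\|G(a)\|^2+\|H(a)\|^2)$, with $0/0=0$. Then
$$\|b-g'\|^2\le\|\bar a-g'\|^2-\|H(\bar a)\|^2\le\|a-g'\|^2-\varrho(4-\varrho)Q-\|H(\bar a)\|^2.$$
Also,
$$\|y-g'\|^2\le\|d-g'\|^2\le\|c-g'\|^2-\eta(1-\eta)\|c-Sc\|^2.$$
By convexity and (A2),
$$Q+\|H(\bar a)\|^2+\|c-Sc\|^2\le CD.$$

Since $\|a-\bar a\|\le4\sqrt Q$, both $\|a-c\|$ and $\|H(a)\|$ are at most $4\sqrt Q+\|H(\bar a)\|$. The number $r=\|(I-J_2)La\|$ satisfies $r^2\le2\sqrt Q(\|L\|r+\|H(a)\|)$, so $r^2\le CD$. Next, $\|a-Sa\|\le\|c-Sc\|+2\|a-c\|$. Finally, $y$ is obtained from $c$ by convex combinations and six evaluations of $S$, and $\|Sx-c\|\le\|x-c\|+\|Sc-c\|$. Hence $\|y-c\|\le6\|c-Sc\|$. Altogether,
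$$s_n^2+R(a_n)^2\le CD_n,\qquad R(g):=\|g-Sg\|+\|H(g)\|+\|(I-J_2)Lg\|.$$
In Theorem 2.2 the same estimate holds with $R(g)=\|g-Tg\|$, by Lemma 1.1(3).

If (2.1) failed for some $\sigma$, there would be points $x_j$ with
$$2\langle u,x_j-g'\rangle>\sigma(1+\|x_j-g'\|^2)+jR(x_j)^2.$$
These points are bounded and $R(x_j)\to0$. By Lemma 1.1(2), a weak cluster point $x$ belongs to $\Pi$. It satisfies $2\langle u,x-g'\rangle\ge\sigma$, contrary to (1.1). $\square$

We now translate so that $g'=0$, and write
$$\Phi_n=\|g_n\|^2,\qquad A_n=\|a_n\|^2-\Phi_n,\qquad \nu_n=\|g_{n+1}-y_n\|,$$
$$K_n=\tfrac18(1-\mu^2)\kappa_n\Phi_n,\qquad Y_n=(A_n-2K_n)_+,\qquad X_n=Y_n+K_n.$$
Thus $Y_n$ measures how far the outward effect of inertia exceeds a fixed share of the inward pull of viscosity.

Fix $\varepsilon\in(0,1)$ and call $n$ *outer* if $\Phi_n\ge\varepsilon$. At outer indices, $K_n$ is at least a constant times $\kappa_n$. Constants may now depend on $\varepsilon$, and asymptotic estimates refer to outer indices. We do not assume that $\{g_n\}$ is bounded.

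In every case of the theorems, $k_n^2=o(\kappa_n)$. In case (iv) this follows from $\psi(t)^2/(2t)\le\int_t^{2t}\psi(s)^2s^{-2}ds$.

**Lemma 2.2.** *For all large outer $n$,*
$$\Phi_{n+1}\le\Phi_n+Y_n-4K_n-\tfrac12D_n.\tag{2.2}$$
*If also $Y_n>0$, then*
$$X_n\le3k_n\sqrt{\Phi_n}.\tag{2.3}$$
*If, in addition, $\delta\le1$ and $n-1$ is outer, then*
$$X_n\le\max\{\delta Y_{n-1},\ 8k_ns_{n-1}\}.\tag{2.4}$$

*Proof.* Since $\|y_n\|\le\|g_n\|+k_n$, at outer indices we have
$$\nu_n=\kappa_n\|\phi(g_n)-y_n\|\le C\kappa_n\sqrt{\Phi_n}.\tag{2.5}$$
Apply (2.1) with $\sigma=(1-\mu^2)\varepsilon/32$, and use $2\|u\|s_n\le\sigma+CD_n$. For large outer $n$, this gives
$$2\langle u,g_{n+1}\rangle\le2\langle u,a_n\rangle+2\|u\|(s_n+\nu_n)\le\tfrac14(1-\mu^2)\Phi_n+CD_n.$$
Therefore
$$\begin{aligned}
\Phi_{n+1}&\le\kappa_n\mu^2\Phi_n+(1-\kappa_n)\|y_n\|^2+2\kappa_n\langle u,g_{n+1}\rangle\\
&\le\Phi_n-6K_n+(1-\kappa_n)(A_n-D_n)+C\kappa_nD_n,
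\end{aligned}$$
which proves (2.2). If $Y_n>0$, then $X_n=A_n-K_n\le2k_n\sqrt{\Phi_n}+k_n^2$, which proves (2.3).

For (2.4), we use
$$A_n=\delta_n(\Phi_n-\Phi_{n-1})+\delta_n(1+\delta_n)\|\Delta_n\|^2.\tag{2.6}$$
Together with (2.2) at $n-1$, this yields
$$A_n\le\delta_nY_{n-1}+\delta_n(2\|\Delta_n\|^2-4K_{n-1}).$$
If $\delta_n\ge\delta/2$, then $\|\Delta_n\|\le2k_n/\delta$. The last term is then at most $4k_n^2/\delta\le K_n$, so $X_n\le\delta Y_{n-1}$.

Suppose $\delta_n<\delta/2$. We have $\|\Delta_n\|\le s_{n-1}+k_{n-1}+\nu_{n-1}$ and $(k_{n-1}+\nu_{n-1})^2=o(K_{n-1})$. Hence either $\|\Delta_n\|^2\le2K_{n-1}$ or $\|\Delta_n\|\le2s_{n-1}$. In both cases $A_n\le\frac\delta2Y_{n-1}+4k_ns_{n-1}$, and (2.4) follows. $\square$

**Lemma 2.3.** *Suppose that for each $\varepsilon$ there are numbers $\Lambda_n\ge0$ and a summable sequence $\zeta_n\ge0$ with the following properties.*

- *(a) At outer indices with $\Phi_n\le2$, we have $\Lambda_n\le4\Phi_n^{3/4}+o(1)$.*
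- *(b) If $n$ is large and both $n-1$ and $n$ are outer, then*
$$\Lambda_n+Y_n\le\Lambda_{n-1}+K_n+K_{n-1}+\tfrac14(D_n+D_{n-1})+\zeta_n\Phi_n.$$

*Then $g_n\to g'$.*

*Proof.* Let $V_n=\Phi_{n+1}+\Lambda_n+K_n+D_n/4$. By (2.2),
$$V_n\le\Phi_n+Y_n+\Lambda_n-3K_n-D_n/4.\tag{2.7}$$
By (b), $V_n\le(1+\zeta_n)V_{n-1}-2K_n$ along each late run of consecutive outer indices. Since $\sum\kappa_n=\infty$, every run is finite.

We have $\|g_{n+1}\|\le\|g_n\|+k_n+\kappa_n\|u\|$ for all $n$. So a late run starts at an index $j$ with $\Phi_j\le2\varepsilon$. By (2.3), (2.7) and (a), $V_j\le10\varepsilon^{3/4}$. The product of the factors $1+\zeta_n$ over a late run is at most $2$, so $\Phi_n\le20\varepsilon^{3/4}$ throughout the run. Hence $\limsup\Phi_n\le20\varepsilon^{3/4}$ for every $\varepsilon$. $\square$

We record two consequences of Lemma 2.2. Assume that $\delta\le1$ and $k_n=o(\kappa_n^p)$ with $1/2\le p<1$. Let $n-1$ and $n$ be large and outer, with $Y_n>0$. Since $K_n\le X_n$, we have $k_n=o(X_n^p)$. So (2.4) gives
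$$X_n\le\delta Y_{n-1}\qquad\text{or}\qquad X_n^{1-p}\le o(1)\,s_{n-1}.\tag{2.8}$$
Also, (2.3) gives $X_n=o(K_n^p)$, because $\Phi_n^{1/2}\le C\Phi_n^p$. If $p>1/2$ and $q=2-1/p\in(0,1)$, concavity therefore yields
$$X_n^q-Y_n^q\ge qK_nX_n^{q-1}=qX_n\frac{K_n}{X_n^{1/p}}\ge Y_n.\tag{2.9}$$

*Proof of Theorem 2.1.* We apply Lemma 2.3. For each choice of $\Lambda_n$ below, (a) follows from (2.3), and (b) is trivial if $Y_n=0$. Except in case (iv), take $\zeta_n=0$.

(i) By (2.8), $Y_n\le\delta Y_{n-1}+o(1)D_{n-1}$. Take $\Lambda_n=\delta Y_n/(1-\delta)$.

(ii) For $p=1/\sqrt2$, the two exponents $2-1/p$ and $2(1-p)$ coincide. Thus (2.8) and (2.9) give
$$Y_n^q+Y_n\le X_n^q\le Y_{n-1}^q+o(1)D_{n-1}.$$
Take $\Lambda_n=Y_n^q$.

(iii) At large outer indices, $A_n\le3k_n\sqrt{\Phi_n}\le2K_n$. Hence $Y_n=0$, and we take $\Lambda_n=0$.

(iv) Let $c=(1-\mu^2)\varepsilon/4$ and $\Lambda_n=Y_n^2/(c\kappa_n)$. Since $2K_n\ge c\kappa_n$, we have $\Lambda_n+Y_n\le X_n^2/(c\kappa_n)$. If $X_n\le8k_ns_{n-1}$, this is at most $o(1)D_{n-1}$. Otherwise $X_n\le Y_{n-1}$, and (2.3) gives
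$$\frac{X_n^2}{c\kappa_n}\le\Lambda_{n-1}+\frac{X_n^2}{c}\Big(\frac1{\kappa_n}-\frac1{\kappa_{n-1}}\Big)\le\Lambda_{n-1}+\zeta_n\Phi_n,\qquad \zeta_n=\frac9c\int_{\kappa_n}^{\kappa_{n-1}}\frac{\psi(t)^2}{t^2}\,dt.$$
This sequence $\zeta_n$ is summable. $\square$

*Proof of Theorem 2.2.* We first show that the residual of a fixed averaged mapping cannot increase suddenly. At consecutive outer indices, we claim that
$$s_n^{3/2}\le s_{n-1}^{3/2}+o(1)(K_n+K_{n-1}+D_{n-1}).\tag{2.10}$$

The mapping $F=I-T$ is $2$-Lipschitz. There is $\sigma\in(0,1)$ such that $I-\lambda F$ is nonexpansive for $0<\lambda\le1+\sigma$. For these $\lambda$ we have $\|F(x-\lambda Fx)\|\le\|Fx\|$. Put $E=k_n+k_{n-1}+\nu_{n-1}$. By (2.5), $E^{3/2}=o(K_n+K_{n-1})$. Moreover,
$$\|\Delta_n+Fa_{n-1}\|\le k_{n-1}+\nu_{n-1},$$
so $\delta_ns_{n-1}\le E$.

If $\delta_n>\sigma$, then $s_n\le\|Fy_{n-1}\|+2E\le s_{n-1}+2E\le CE$, which proves (2.10). If $\delta_n\le\sigma$, write
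$$a_n=a_{n-1}-(1+\delta_n)Fa_{n-1}+w,\qquad\|w\|\le\delta_nk_{n-1}+2\nu_{n-1}.$$
Then $s_n\le s_{n-1}+2\|w\|$, and consequently
$$s_n^{3/2}-s_{n-1}^{3/2}\le3\|w\|(s_{n-1}+2\|w\|)^{1/2}\le C(E^{3/2}+\nu_{n-1}s_{n-1}^{1/2}).$$
By (2.5), $\nu_{n-1}s_{n-1}^{1/2}\le o(1)K_{n-1}^{3/4}D_{n-1}^{1/4}$. So (2.10) holds in this case too.

Now take $\Lambda_n=\max\{Y_n,s_n^3\}^{1/2}$ and $\zeta_n=0$. Property (a) follows from (2.3) and $s_n\le2\|a_n\|$. If $Y_n>s_n^3$, then (2.8) and (2.9), with $p=2/3$ and $q=1/2$, give $\Lambda_n+Y_n\le X_n^{1/2}\le\Lambda_{n-1}$. If $Y_n\le s_n^3$, then $Y_n=o(K_n^{2/3})$ gives
$$Y_n=Y_n^{2/5}Y_n^{3/5}\le o(1)D_n^{3/5}K_n^{2/5}.$$
Together with (2.10), this proves (b). $\square$

## 3. Sharpness of the safeguards

**Theorem 3.1.** *In Theorem 2.1(i)–(iii), for every $\delta$ in the stated range, and in Theorem 2.2, the conclusion fails for some admissible data and parameters if $o$ is replaced by $O$. For every gauge with $\int_0^1\psi(t)^2t^{-2}dt=\infty$, the conclusion of Theorem 2.1(iv) fails for some data and parameters satisfying its other hypotheses.*

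The proof consists of five examples. In each, $S=I$, $P_1=0$, $\chi_2=1$, and the parameters in (A2) are constant. Set $\ell=(1-\theta)\varrho/2$, which can be any number in $(0,2)$. Algorithm 1 becomes
$$y_n=a_n-\ell\,\frac{\|r_n\|^2}{\|L^*r_n\|^2}L^*r_n,\qquad r_n=(I-J_2)La_n,\tag{3.1}$$
with $y_n=a_n$ if $r_n=0$. When $L=I$, this is $y_n=Ta_n$ for $T=(1-\ell)I+\ell J_2$. By Lemma 1.1(1), every averaged $T$ arises in this way.

In two examples we prescribe $\delta_n\in(0,\delta]$ directly. This means taking $k_n=\delta_n\|\Delta_n\|$, or $k_n=\kappa_n$ if $\Delta_n=0$. Both use the following observation.

**Lemma 3.1.** *Let $0<12\kappa\le v$. Suppose that a real sequence has an increment $v$, and that each later increment is smaller than its predecessor by an amount in $[0,3\kappa]$. Then the next $\lfloor v/(6\kappa)\rfloor$ increments lie in $[v/2,v]$ and sum to at least $v^2/(24\kappa)$.*

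*Proof.* The increments drop by at most $v/2$ in total, and there are at least $v/(12\kappa)$ of them. $\square$

### 3.1. Inertial bound below one

For $M>0$, define on $\mathbb R^2$
$$\Psi_M(x,t)=\frac{Mx^2}{2\min\{1+t,4\}}\qquad(t>-1),$$
with $\Psi_M(0,-1)=0$ and $\Psi_M=+\infty$ elsewhere. This function is convex and lower semicontinuous. Its proximal mapping $U_M$ has fixed point set $\{0\}\times[-1,\infty)$. Write $(x',t')=U_M(x,t)$ and $\tau=\min\{1+t',4\}$. The optimality conditions give
$$x'=\frac{\tau x}{\tau+M},\qquad\text{and}\qquad t'=t+\frac{Mx^2}{2(\tau+M)^2}\quad\text{if }-1<t'<3.\tag{3.2}$$
Thus oscillation in $x$ produces a drift in $t$.

**Example 3.1.** Let $0<\delta\le1$. Let $\kappa_n$ satisfy (A1) and $\kappa_n/4\le\kappa_{n+1}\le\kappa_n$; for instance, $\kappa_n=1/(n+1)$. Take $k_n=c\sqrt{\kappa_n}$ with any $c>0$.

Let $L=I$, $J_2=U_M$ and $\phi=0$, so $g'=0$. Choose $\ell<2$ and $M$ so that $\lambda=\ell-1-8/M$ satisfies $\lambda(1+\delta/7)>1$. By (3.2), $T$ multiplies the first coordinate by a number in $[-1,-\lambda]$.

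Write $g_n=(x_n,t_n)$ and start with $x_0=-x_1\ne0$. The signs of $x_n$ alternate, and
$$|x_{n+1}|\ge(1-\kappa_n)\lambda(1+\delta_n)|x_n|.\tag{3.3}$$
Suppose that $g_n\to0$. By (3.2), the increments $v_n=t_n-t_{n-1}$ satisfy
$$v_{n+1}=\delta_nv_n+m_n+o(\kappa_n),\qquad m_n\asymp x_{n+1}^2.\tag{3.4}$$
For large $n$, it follows that $|v_n|\le3k_n+|x_n|$. Also $|x_{n-1}|\le2|x_n|$ by (3.3). Hence $\|\Delta_n\|\le4|x_n|+3k_n$.

If $|x_n|\le k_n$, then $\delta_n\ge\delta/7$, and (3.3) increases $|x_n|$ by a fixed factor greater than one. If $|x_n|>k_n$, then $|x_{n+1}|\ge k_{n+1}/2$. Consequently $|x_n|\ge k_n/2$ eventually.

Now (3.4) gives $v_{n+1}\ge\delta_nv_n+c'\kappa_n$ for some $c'>0$. Since $\delta_n\le1$ and $\sum\kappa_n=\infty$, the sequence $v_n$ eventually becomes nonnegative. From then on $v_{n+1}\ge c'\kappa_n$, so $t_n\to\infty$. This is a contradiction.

### 3.2. Inertial bound equal to one

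The self-adaptive step can make a large move where the residual is arbitrarily small. We use this freedom to prescribe an orbit and then extend the operator, as Genel and Lindenstrauss [12] did for the Krasnoselskii iteration.

**Lemma 3.2.** *Let $a_n,w_n\in\mathcal Z_1$, with $w_n\ne0$, satisfy*
$$\langle w_n,a_n\rangle\ge\|w_n\|^2,\qquad\langle w_n,a_n-a_i\rangle>\|w_n\|^2\quad(i>n).\tag{3.5}$$
*Let $\mathcal Z_2=\mathcal Z_1\oplus\mathbb R$ and $Lg=(g,0)$. Then there is a maximal monotone $P_2$ with $0\in P_20$ for which (3.1) gives $y_n=a_n-\ell w_n$ for all $n$.*

*Proof.* For $\epsilon_n\in(0,1)$, put
$$r_n=\big(\epsilon_nw_n,\ \sqrt{\epsilon_n(1-\epsilon_n)}\,\|w_n\|\big).$$
Then $\|r_n\|^2=\epsilon_n\|w_n\|^2$ and $\|r_n\|^2L^*r_n/\|L^*r_n\|^2=w_n$. By (3.5), $\langle r_n,La_n\rangle\ge\|r_n\|^2$, and $\langle r_n,La_n-La_i\rangle>\|r_n\|^2$ for $i>n$.

Choose the numbers $\epsilon_i$ successively, each so small that
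$$\langle r_n-r_i,La_n-La_i\rangle\ge\|r_n-r_i\|^2\qquad(n<i).$$
The assignment $0\mapsto0$, $La_n\mapsto La_n-2r_n$ is then nonexpansive. Extend it to $N$ by Lemma 1.1(4), and let $J_2=(I+N)/2$. $\square$

**Example 3.2.** Take $\delta=1$, $\phi=0$ and $\ell=3/2$; for instance, $\theta=1/5$ and $\varrho=15/4$. Let $\mathcal Z_1$ have orthonormal basis $\mathbf e_*,\mathbf e_0,\mathbf e_1,\dots$. We construct an orbit with $k_n=O(\kappa_n^{1/\sqrt2})$ and $\liminf\|g_n\|\ge1$.

We first describe a *turn*. Identify a plane containing $a\ne0$ with $\mathbb C$, and put $w=\frac12(1-\exp(2i\alpha))a$ for a small $\alpha\neq0$. Then
$$\langle w,a\rangle=\|w\|^2,\qquad\langle w,a-\ell w\rangle<0,\qquad a-\ell w=\big(\tfrac14+\tfrac34\exp(2i\alpha)\big)a.\tag{3.6}$$
The last multiplier has argument $3\alpha/2+O(\alpha^3)$ and squared modulus $1-\frac34\sin^2\alpha$. We can therefore turn $a$ through any small angle $\vartheta\ne0$, multiplying its length by $1-\vartheta^2/6+O(\vartheta^4)$.

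Write $g=\xi(g)\mathbf e_*+\hat g$ with $\hat g\perp\mathbf e_*$. Start from $g_0=g_1=\mathbf e_*+\mathbf e_0$. Choose sufficiently small numbers $\sigma_j>0$ with $\sigma_j\to0$ and $\sum_j\sigma_j^{2+\sqrt2}=\infty$.

The construction runs in cycles $j=1,2,\dots$. At the start of each cycle, $\hat g_{n-1}$ and $\hat g_n$ are positive multiples of one unit vector $\mathbf e\in\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_{j-1}\}$, and
$$t:=\|\hat g_n\|\in[1,2],\qquad\|\Delta_n\|\le1,\qquad0<\xi(g_n)\le\xi(g_{n-1})\le\min\{1,2\xi(g_n)\}.$$
Put $\sigma=\sigma_j$. All implied constants below are absolute.

*Step 1: create outward velocity.* Take $\delta_n=\kappa_n=\sigma^5$. Choose $w_n$ to turn $\hat a_n$ through the angle $\sigma$ in the plane $E_j=\operatorname{span}\{\mathbf e,\mathbf e_j\}$. Then $\hat g_{n+1}=t'\mathbf e'$, where
$$\mathbf e'=\cos\sigma\,\mathbf e+\sin\sigma\,\mathbf e_j,\qquad t'=t(1-\sigma^2/6)+O(\sigma^4).$$
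The new increment has norm $O(\sigma)$. Its component along $\mathbf e'$ is $t'-t\cos\sigma=t\sigma^2/3+O(\sigma^4)$.

*Step 2: remove the transverse velocity.* At the next index take $\delta_n=9\sigma^{\sqrt2}$ and $\kappa_n=\sigma^{2+\sqrt2}$. The vector $\hat a_n$ makes a nonzero angle of size $O(\sigma^{1+\sqrt2})$ with $\mathbf e'$. Choose $w_n\in E_j$ to turn it back onto the ray of $\mathbf e'$. The new point has $\hat g_{n+1}=(t'+v)\mathbf e'$, where
$$v=(3t-t+o(1))\sigma^{2+\sqrt2}.$$

*Step 3: coast outward.* If $t'+v\ge1$, the cycle ends. Otherwise take
$$\delta_n=1,\qquad\kappa_n=\kappa:=\tfrac1{24}\sigma^{2+2\sqrt2},\qquad w_n=\kappa\,\xi(a_n)\mathbf e_*,$$
until $\|\hat g_n\|\ge1$. The point $\hat g_n$ moves along $\mathbf e'$ and loses at most $3\kappa$ of its speed per step. The distance to be covered is at most $\sigma^2\le v^2/(24\kappa)$. By Lemma 3.1, the cycle ends within $v/(6\kappa)$ steps, with $\|\hat g_n\|\le1+v$.

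We next check the auxiliary coordinate. Let $\bar\xi$ be its value at the start of the cycle. Its decrement in Step 1 is at most $2\sigma^5\bar\xi$. While it remains positive, each further step increases the decrement by at most $3\kappa_n\bar\xi$. All decrements are therefore $O(v)\bar\xi$, and their sum is $O(v^2/\kappa)\bar\xi=O(\sigma^2)\bar\xi$. So $\xi(g_n)$ and $\xi(a_n)$ stay positive, and the starting conditions hold for the next cycle.

In the three steps, $k_n$ is respectively $O(\sigma^5)$, $O(\sigma^{1+\sqrt2})$ and $O(\sigma^{2+\sqrt2})$. In each case $k_n=O(\kappa_n^{1/\sqrt2})$. Also $\kappa_n\to0$, and Step 2 alone gives $\sum\kappa_n=\infty$.

It remains to verify (3.5). In Step 3, the first inequality is immediate. The second follows from
$$\xi(a_i)\le\xi(g_{n+1})<(1-\kappa)\xi(a_n)\qquad(i>n).$$

In Steps 1 and 2, by (3.6), it suffices to show that $\langle w_n,a_i\rangle<0$ for $i>n$. Both vectors $w_n$ lie in $E_j$ and satisfy $\langle w_n,\mathbf e'\rangle<0$. After Step 2, the projection of every $a_i$ onto $E_j$ is a positive multiple of $\mathbf e'$, because later cycles turn through acute angles toward new orthogonal directions. This leaves only the vector $w_n$ of Step 1 paired with the point $a_{n+1}$ of Step 2. Here
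$$\hat a_{n+1}=(1+\delta_{n+1})t'\mathbf e'-\delta_{n+1}t\,\mathbf e$$
and $\langle w_n,\mathbf e\rangle>0$, so the inequality holds again.

By Lemma 3.2, this is an orbit of Algorithm 1 for one fixed problem with $0\in\Pi$. Thus $g'=0$, whereas $\liminf\|g_n\|\ge1$.

### 3.3. Inertial bound above one

**Example 3.3.** Let $\delta>1$. On $\mathbb R$, take $T=I$, $\phi=0$ and $(g_0,g_1)\ne(0,0)$. Let $\kappa_n$ be nonincreasing and satisfy (A1), and take $k_n=c\kappa_n$ with any $c>0$. Then $g'=0$ and
$$\Delta_{n+1}=(1-\kappa_n)\delta_n\Delta_n-\kappa_ng_n.\tag{3.7}$$
Two consecutive iterates are never both zero, since (3.7) would force all earlier ones to vanish.

Suppose that $g_n\to0$. If $|\Delta_n|\ge c\kappa_n/\delta$ at a large index, then (3.7) preserves this inequality and the sign of $\Delta_n$ at all later indices. This contradicts boundedness, because $\sum\kappa_n=\infty$. Hence $\delta_n=\delta$ eventually.

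Fix $\lambda\in(1,\delta)$ and put $B=\lambda/(\lambda-1)$. If $|g_n|\le B|\Delta_n|$ at a large index, then $|\Delta_{n+1}|\ge\lambda|\Delta_n|>0$ and
$$|g_{n+1}|\le(B/\lambda+1)|\Delta_{n+1}|=B|\Delta_{n+1}|.$$
The increments would then grow geometrically. So eventually $|g_n|>|\Delta_n|$, and $g_n$ has a constant sign, say positive. Since $g_n\to0$, some late $\Delta_n$ is negative. But then (3.7) gives $\Delta_{i+1}\le\lambda\Delta_i$ for all $i\ge n$, a contradiction.

### 3.4. A fixed averaged mapping

**Example 3.4.** We construct an averaged mapping of $\mathbb R^2$ for which convergence to $g'$ fails with $\delta=1$ and $k_n=O(\kappa_n^{2/3})$.

Take $\sigma_1>0$ sufficiently small and $\sigma_{j+1}=\sigma_j^5$. The intervals
$$I_j^+=(\sigma_j^{7/4},\,0.9\sigma_j),\qquad I_j^-=(-3\sigma_j,\,-\sigma_j^{7/4})$$
are disjoint. Let $W(x)=\mp0.98\operatorname{dist}(x,\partial I_j^\pm)$ on $I_j^\pm$, and $W(x)=0$ elsewhere. With $M=2/49$ and $(x',t')=U_M(x,t)$, define
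$$T(x,t)=(W(x'),t').$$
Since $W$ is $0.98$-Lipschitz, the mapping $(x,t)\mapsto(W(x),t)$ is averaged with $\alpha=0.99$. Hence $T$ is averaged. Its fixed point set is $\{0\}\times[-1,\infty)$. Take $\phi\equiv(1,0)$, so $g'=(0,0)$.

Write $\sigma=\sigma_j$ and $\lambda=0.98^2$. For small $x$ and $t=1+o(1)$, (3.2) gives $x'=(0.98+o(1))x$ and $t'-t=(c_0+o(1))x^2$ with $c_0>0$. So the first coordinate of $T(x,t)$ equals
$$\begin{cases}
(-\lambda+o(1))x,&\text{if }-\sigma\le x\le0.45\sigma\text{ and }|x|\ge\sigma^{5/3},\\
0,&\text{if }x=(\lambda+o(1))\sigma,\\
0,&\text{if }\sigma^{19/4}\le|x|\le\sigma^{7/4}.
\end{cases}\tag{3.8}$$
With $g_n=(x_n,t_n)$ and $v_n=t_n-t_{n-1}$, we also have
$$v_{n+1}=\delta_nv_n+m_n-(1+o(1))\kappa_n,\tag{3.9}$$
where $m_n$ is $c_0+o(1)$ times the square of the first coordinate of $a_n$.

Start from $g_0=g_1=(\sigma_1^3,1)$. For $j=1,2,\dots$, perform the following cycle $\lceil\sigma^{-3/2}\rceil$ times. Put $z_i=-(-4/9)^i\sigma$, and choose an odd $N$ with $z_N\asymp\sigma^{3/2}$.

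*Step 1: seed an oscillation.* Make two steps with $\delta_n=\sigma^5$, first with $\kappa_n=\sigma^3$ and then with $\kappa_n=\frac34z_N$. The third case of (3.8) applies at the current or preceding scale. So the new first coordinates are $\sigma^3$ and $\frac34z_N$.

*Step 2: amplify it.* For $i=N,N-1,\dots,0$, take $\kappa_n=|z_i|^{3/2}$ and choose $\delta_n$ so that $a_n$ has first coordinate $z_i$. By (3.8), $x_{n+1}=(-\lambda+o(1))z_i$. Up to $o(1)$, the required coefficients for $i=N$, $i=N-1$ and $i\le N-2$ are
$$\frac13,\qquad\frac{9/4-\lambda}{\lambda+3/4},\qquad\frac{9/4-\lambda}{13\lambda/9}.$$
All three lie in $(0,0.93)$. By (3.9), $v_n=O(\sigma^{3/2})=O(|z_i|)$. Hence $k_n=O(|z_i|)=O(\kappa_n^{2/3})$.

*Step 3: create outward velocity.* Now $x_n=(\lambda+o(1))\sigma$. Take $\delta_n=\sigma^5$ and $\kappa_n=\sigma^3$. Then $x_{n+1}=\sigma^3$ and $v_{n+1}=(c_0\lambda^2+o(1))\sigma^2$.

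At the next index take $\delta_n=3\sigma/(c_0\lambda^2)$ and $\kappa_n=\sigma^3$. The first coordinate of $a_n$ has absolute value of order $\sigma^2$. Thus $x_{n+1}=\sigma^3$, $v_{n+1}=(2+o(1))\sigma^3$, and $k_n=O(\sigma^2)=O(\kappa_n^{2/3})$.

Over Steps 1–3 we have $\delta_n\le0.95$, $\sum\kappa_n\asymp\sigma^{3/2}$ and $\sum m_n=O(\sigma^2)$. By (3.9), the second coordinate has fallen by an amount of order $\sigma^{3/2}$.

*Step 4: coast outward.* As long as $t_n<1$, take $\delta_n=1$ and $\kappa_n=\epsilon\sigma^{9/2}$, where $\epsilon>0$ is a small absolute constant, fixed before $\sigma_1$. The third case of (3.8) applies throughout, and $m_n=O(\sigma^6)=o(\kappa_n)$. Lemma 3.1 allows a rise of at least $\sigma^{3/2}/(24\epsilon)$, which exceeds the preceding fall. So this step terminates. Here $k_n=O(\sigma^3)=O(\kappa_n^{2/3})$.

Each cycle either ends with $t_n\in[1,1+O(\sigma^3)]$, or lowers $t_n$ by an amount of order $\sigma^{3/2}$ while leaving it at least $1$. After all cycles at scale $\sigma$, we therefore have $t_n=1+O(\sigma^3)$. By induction, this justifies the assumption $t=1+o(1)$ used above.

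Each scale contributes at least a fixed amount to $\sum\kappa_n$, so (A1) holds. Nevertheless, $g_n\to(0,1)\ne g'$.

### 3.5. Nonincreasing viscosity weights

**Example 3.5.** Let $\psi$ be a gauge with divergent integral. For large $j$, put $\tau_j=\psi^{-1}(2^{-j})$. Since
$$\int_{\tau_{j+1}}^{\tau_j}\frac{\psi(t)^2}{t^2}\,dt\le\frac{4^{-j}}{\tau_{j+1}},$$
we have $\sum_j4^{-j}/\tau_j=\infty$. On $\mathbb R$, take $T=I$, $\phi=0$, $\delta=1$, $k_n=\psi(\kappa_n)$ and $g_0\neq g_1$. We choose the weights in stages.

At the start of a stage, $\Delta_n\ne0$; by symmetry, assume $\Delta_n>0$. Choose $j_0$ so that $2^{-j_0}\le\Delta_n$ and $\tau_{j_0}$ is less than half of every weight used so far. For $j=j_0,j_0+1,\dots$, use the weight $\tau_j$ for $\lfloor2^{-j}/(4\tau_j)\rfloor$ steps.

As long as $|g_n|\le1$, (3.7) gives $\Delta_{n+1}\ge\min\{\Delta_n,2^{-j}\}-2\tau_j$. The increments in block $j$ are therefore at least $2^{-j-1}$, and their sum is at least $4^{-j}/(8\tau_j)-2^{-j-1}$. These lower bounds have infinite sum. So $|g_n|>1$ after finitely many steps.

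At that point, keep the current weight $\tau_j$ for at least $1/\tau_j$ further steps, and end the stage at an index with $\Delta_n\ne0$. Such an index exists, since two consecutive zero increments would force the entire sequence to vanish.

The resulting weights are nonincreasing and satisfy (A1). However, $|g_n|>1$ infinitely often, while $g'=0$. This completes the proof of Theorem 3.1. $\square$

## 4. Applications

Metric projections onto nonempty closed convex sets are resolvents, and so are proximal mappings of proper convex lower semicontinuous functions. Theorem 2.1 therefore gives the following.

**Corollary 4.1.** *Under Assumption 2.1, Algorithms 7 and 8 of [6], for the split feasibility and split minimization fixed point problems, converge strongly to $g'$ in each of the cases (i)–(iv) of Theorem 2.1.*

For example, let $\kappa_n=1/(n+1)$ and $k_n=n^{-r}$. The safeguard of [6] requires $r>1$, so that the inertial steps have finite total length. For $\delta\le1$, cases (i) and (iv) allow every $r>1/2$. Example 3.1 is a split minimization problem in the plane, and it shows that $r=1/2$ cannot be allowed in general.

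The proof of Theorem 2.1 uses the construction of $y_n$ only through Lemma 2.1. It thus applies to any method of the form (1.2)–(1.3) that satisfies the two estimates of that lemma.

## 5. Conclusions and future directions

Under Assumption 2.1, the usual safeguard $k_n=o(\kappa_n)$ is sharp only when $\delta>1$. The sharp exponent is $1/2$ for $\delta<1$ and $1/\sqrt2$ for $\delta=1$. In the latter case it drops to $2/3$ for a fixed averaged mapping, and it is replaced by an integral test for nonincreasing weights.

These thresholds concern guarantees over all admissible problems and parameters. Example 3.1 uses a relaxation that depends on $\delta$, and Examples 3.2 and 3.4 use specially chosen nonmonotone weights. A particular choice of parameters may tolerate longer inertial steps. We leave open whether $1/\sqrt2$ remains sharp in finite dimensions or for split feasibility problems.
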